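# Bias of Linear TRNG Correctors: A Counting Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof, without Fourier analysis or norm interpolation, of the total variation bounds of Skórski, Soto and Günlü for full-rank linear correctors acting on independent biased bits. Each input bit is viewed as either stuck or fair, and rank–nullity then gives the probability of the likeliest output. Applied to the XOR of two copies of the source, this one count yields the upper bound. Applied to a single codeword, it yields a lower bound at least as strong as the original one: if all input biases have magnitude at least $\delta>0$, the $\ell_1$ distance to uniform is at least $\delta^d$, where $d$ is the minimum distance of the code.

## I. Introduction

The raw bits of a True Random Number Generator (TRNG) are usually biased, and a cheap remedy is to output parities of them [1]. Such a *linear corrector* maps $X\in\mathbb F_2^n$ to $Y=GX\in\mathbb F_2^k$ for a fixed binary matrix $G$. Its security is measured by the distance of $Y$ from a uniform $k$-bit string $U_k$.

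Skórski, Soto and Günlü [2, Thm. 6] bound this distance through the weight enumerator $W_G$ of the code spanned by the rows of $G$. If $G$ has rank $k$ and the input bits are i.i.d. with bias of magnitude $\delta>0$, then

$$
\frac{W_G(\delta^2)-1}{W_G(\delta)-1}\;\le\;\|\mathbf P_Y-\mathbf P_{U_k}\|_1\;\le\;\sqrt{W_G(\delta^2)-1}. \tag{1}
$$

The upper bound holds for all independent bits with biases of magnitude at most $\delta$. Their proof expands $\mathbf P_Y$ in the Fourier basis, maximizes the expansion to find the $\ell_\infty$ distance, and obtains the $\ell_2$ distance from Plancherel's theorem. It then applies Cauchy–Schwarz for the upper bound and interpolates between the norms for the lower bound. We show that one counting identity and Cauchy–Schwarz are enough.

### A. Main Contributions

For independent input bits and $G$ of rank $k$, we prove the whole theorem from first principles, with two simplifications.

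- *Counting in place of Fourier analysis.* The value $W_G(t)$ is the expected number of codewords supported in a random set of density $t$. Rank–nullity turns this expectation into an output probability. No characters, orthogonality relations or Plancherel identity are needed, and the exact $\ell_\infty$ and $\ell_2$ formulas of [2] appear along the way.

- *One parity in place of interpolation.* The left side of (1) is a weighted average of the numbers $\delta^w$ over the nonzero weights $w$ of the code. It is therefore at most $\delta^d$, which is the magnitude of the bias of a single output parity. So the lower bound needs neither the $\ell_2$ nor the $\ell_\infty$ distance of $Y$. It also becomes stronger and no longer requires identically distributed bits.

## II. Related Work

Lacharme [3] and Grujić and Verbauwhede [4] studied the min-entropy of linear correctors, and Tomasi et al. [5] bounded total variation through the weight distribution. The formula in Lemma 1 below is known from this line of work, and appears in the present form as [2, Thm. 3].

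The shortest earlier route we know to the upper bound in (1) is Plancherel's theorem followed by Cauchy–Schwarz. It is used in [2], in the proof of Vazirani's XOR lemma [6], and in the code smoothing bound of Debris-Alazard et al. [7, Cor. 2.4]. Miezaki et al. [8] rederive the smoothing bound from the eigenvectors of a random walk. Testing one parity is a standard way to bound a distance from below. The closest instance is due to Ye [9, Prop. 8], who tests a random walk on a coset graph with a minimum-weight codeword, and uses Parseval's identity for the upper bound. Our observation is that this test already implies the lower bound in (1).

The tools we use are classical. Writing a biased bit as a mixture of a constant and a fair bit is the usual description of the noise operator [10]. Linear maps of partly fixed bits were analyzed by Chor et al. [11]. Counting codewords inside a set by rank–nullity underlies the combinatorial proofs of the MacWilliams identity [12], [13]. Lemma 1 is a probabilistic form of that identity, a viewpoint found in Chang and Wolf [14]. Passing through the collision probability is familiar from the leftover hash lemma [15]. What we contribute is the proof of (1) assembled from these ideas. It relies on none of the cited results.

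## III. Preliminaries

Let $G\in\mathbb F_2^{k\times n}$ with $k\ge1$, and let $C=\{uG:u\in\mathbb F_2^k\}$ be its row space. For $c\in C$, write $\operatorname{supp}(c)=\{i:c_i=1\}$ and $|c|=|\operatorname{supp}(c)|$. The weight enumerator is $W_G(t)=\sum_{c\in C}t^{|c|}$, and $d$ is the least weight of a nonzero codeword. Norms of functions on $\mathbb F_2^k$ are unnormalized, so the $\ell_1$ distance is twice the total variation distance.

Throughout, $X$ has independent bits with biases $\delta_i=\mathbf P\{X_i=0\}-\mathbf P\{X_i=1\}$, and $Y=GX$. Let $a_i$ be the likelier value of $X_i$, with $a_i=0$ in case of a tie. We generate $X$ in two steps.

1. Choose a set $S\subseteq[n]$ of *stuck* positions, including each $i$ independently with probability $|\delta_i|$.
2. Put $X_i=a_i$ for $i\in S$, and fill the other positions with independent fair bits.

This gives the correct distribution, because the bits are independent and $\mathbf P\{X_i=a_i\}=|\delta_i|+\frac{1-|\delta_i|}{2}=\frac{1+|\delta_i|}{2}$.

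## IV. Main Results

### A. The Likeliest Output – $\ell_\infty$ Norm

We start with the count from which both bounds follow.

**Lemma 1.** *For any binary matrix $G$ with row space $C$, and any $X$ with independent bits,*

$$
\max_y\mathbf P\{GX=y\}=\mathbf P\{GX=Ga\}=\frac1{|C|}\sum_{c\in C}\ \prod_{i\in\operatorname{supp}(c)}|\delta_i| .
$$

*Proof.* Condition on $S$. Let $G'$ be $G$ with the columns in $S$ deleted, and let $r$ be its rank. The vector $X\oplus a$ is zero on $S$ and uniform elsewhere, so $GX\oplus Ga$ is uniform on the column space of $G'$. Hence $\mathbf P\{GX=y\mid S\}\le2^{-r}$, with equality at $y=Ga$.

Deleting the coordinates in $S$ maps $C$ linearly onto the row space of $G'$, which has $2^r$ elements. The kernel consists of the codewords supported in $S$, so

$$
2^{-r}=\frac{\#\{c\in C:\operatorname{supp}(c)\subseteq S\}}{|C|}.
$$

Now average over $S$, using $\mathbf P\{\operatorname{supp}(c)\subseteq S\}=\prod_{i\in\operatorname{supp}(c)}|\delta_i|$. ∎

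### B. Collisions – $\ell_2$ Norm

Two outputs collide exactly when $G$ sends the XOR of the inputs to zero. Thus the $\ell_2$ formula [2, Thm. 4] is an instance of the same count.

**Corollary 2.** *If $\operatorname{rank}(G)=k$ and $X$ has independent bits, then*

$$
2^k\,\|\mathbf P_Y-\mathbf P_{U_k}\|_2^2=\sum_{c\in C\setminus\{0\}}\ \prod_{i\in\operatorname{supp}(c)}\delta_i^2 .
$$

*Proof.* Let $X'$ be an independent copy of $X$. Expanding the square gives

$$
2^k\,\|\mathbf P_Y-\mathbf P_{U_k}\|_2^2=2^k\sum_y\mathbf P\{Y=y\}^2-1=2^k\,\mathbf P\{G(X\oplus X')=0\}-1 .
$$

The bits of $X\oplus X'$ are independent, and the $i$-th is zero with probability $\left(\frac{1+\delta_i}2\right)^2+\left(\frac{1-\delta_i}2\right)^2=\frac{1+\delta_i^2}2$. It therefore has bias $\delta_i^2$ and likelier value $0$. Apply Lemma 1 to $X\oplus X'$, with $|C|=2^k$. The term $c=0$ cancels the $-1$. ∎

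### C. Total Variation – $\ell_1$ Norm

**Theorem 3.** *Let $\operatorname{rank}(G)=k$, and let $X$ have independent bits with biases $\delta_i$.*

*(a) If $|\delta_i|\le\delta$ for all $i$, then*

$$
\|\mathbf P_Y-\mathbf P_{U_k}\|_1\le\sqrt{W_G(\delta^2)-1}.
$$

*(b) If $|\delta_i|\ge\delta>0$ for all $i$, then*

$$
\|\mathbf P_Y-\mathbf P_{U_k}\|_1\ \ge\ \delta^d\ \ge\ \frac{W_G(\delta^2)-1}{W_G(\delta)-1}.
$$

*In particular, (1) holds whenever $|\delta_i|=\delta>0$ for all $i$.*

*Proof.* (a) By Cauchy–Schwarz and Corollary 2,

$$
\|\mathbf P_Y-\mathbf P_{U_k}\|_1^2\le2^k\,\|\mathbf P_Y-\mathbf P_{U_k}\|_2^2\le\sum_{c\in C\setminus\{0\}}\delta^{2|c|}=W_G(\delta^2)-1 .
$$

(b) Take a codeword $c=uG$ of weight $d$, and let $H=\{y:u\cdot y=c\cdot a\}$. Since $u\neq0$, we have $\mathbf P\{U_k\in H\}=\frac12$. Since $u\cdot Y=c\cdot X$, Lemma 1 for the one-row matrix $c$ gives

$$
\mathbf P\{Y\in H\}=\mathbf P\{c\cdot X=c\cdot a\}\ge\tfrac12(1+\delta^d).
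$$

So $H$ and its complement each contribute at least $\delta^d/2$ to the $\ell_1$ distance, which proves the first inequality.

For the second, $\delta\le1$ gives $\delta^{2w}\le\delta^d\delta^w$ for every $w\ge d$. Summing over the nonzero codewords yields $W_G(\delta^2)-1\le\delta^d\,(W_G(\delta)-1)$. ∎

At $\delta=0$ the ratio in (1) is undefined, and part (a) shows that $Y$ is exactly uniform.

### D. Optimality Discussion

Let the bits be i.i.d. with bias $0<\delta<1$. The last step of the proof is strict whenever $C$ has a codeword of weight greater than $d$. Thus $\delta^d$ strictly improves the lower bound in (1), unless all nonzero codewords have the same weight.

For $k=1$, both bounds of Theorem 3 equal $\delta^d$. In every dimension, the simplex code attains the lower bound within a factor of two. Here the columns of $G$ are all the nonzero vectors of $\mathbb F_2^k$, and every nonzero codeword has weight $d=2^{k-1}$. Invertible linear maps of $\mathbb F_2^k$ permute the columns and so preserve the law of $Y$. Hence $\mathbf P_Y$ is constant on the nonzero vectors, and Lemma 1 gives

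$$
\|\mathbf P_Y-\mathbf P_{U_k}\|_1=2\left(\mathbf P\{Y=0\}-2^{-k}\right)=2(1-2^{-k})\,\delta^d .
$$

## V. Numerical Example

Take i.i.d. bits with bias $\delta=0.1$. The $[7,4,3]$ Hamming code has $W_G(t)=1+7t^3+7t^4+t^7$. The two sides of (1) are then about $9.18\cdot10^{-4}$ and $2.66\cdot10^{-3}$, and Theorem 3 raises the lower one to $10^{-3}$.

The bound $\delta^d$ can also be used when the weight distribution is unknown. Since $10^{-24}>2^{-80}$, any full-rank corrector with $\ell_1$ distance at most $2^{-80}$ on this source must have $d\ge25$.

## VI. Conclusion

For full-rank correctors on independent bits, both total variation bounds of [2] follow from counting the codewords that lie inside a random set of stuck positions. The upper bound applies this count to the XOR of two copies of the source, which explains the argument $\delta^2$ of the weight enumerator. The lower bound applies it to one codeword of minimum weight.
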